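# Exact data subsampling for log-concave posteriors at a cost free of the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data subsampling when the prior and the likelihood contributions are positive and log-concave. The data are arbitrary, and no smoothness, condition number or asymptotic normality is assumed. We take as given the posterior mode, the posterior covariance up to a factor of two, and one posterior draw. We also require cheap upper bounds on the observations' score residuals, whose total is correct up to a constant factor.

We construct a Markov chain that selects observations with probability proportional to these sizes, leaves the posterior exactly invariant, and has inefficiency factor at most 3. With $d$ parameters, an iteration uses $O(d^2)$ single-observation score evaluations on average, whatever the number of observations. Work on the size bounds is not counted. For large data sets, no method with the same inputs can improve the order $d^2$ in the worst case. The proof rests on an inequality for convex summands: measured with the posterior covariance, the expected sizes of all score residuals sum to at most $4d$.

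**Keywords:** Bayesian computation, Markov chain Monte Carlo, Probability proportional-to-size sampling, Log-concavity, Query complexity.

## 1. Introduction

Subsampling is useful in Markov chain Monte Carlo (MCMC) only if it lowers the cost of an effective draw. Quiroz et al. (2015) argue that this depends on the sampling design. They recompute a cheap proxy for every log-likelihood contribution at the current parameter value, and select observations for exact evaluation with probability proportional to size (PPS). They bound the resulting posterior error by $O(m^{-1/2})$ for a subsample of size $m$. Their analysis leaves open how accurate the proxies must be, and how many exact evaluations an effective draw requires.

Later work answers these questions under regularity conditions. Taylor control variates are analyzed for smooth models by Quiroz et al. (2019), Bierkens et al. (2019), Cornish et al. (2019) and Agrawal et al. (2024). Prado et al. (2024) obtain the dependence on dimension in the Bernstein–von Mises limit. Zhang et al. (2020) compare an exact subsampling chain with full-data Metropolis–Hastings under bounds on log-likelihood differences. Zhao and Tang (2026) allow non-smooth losses, but need a smooth population risk and a subsample that grows with the number of observations $n$.

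Finite-sample bounds are available for smooth targets with a bounded condition number (Lee et al., 2021; Chen et al., 2026). They depend on that condition number, and on either $n$ or the tails of the gradient noise. Bardenet et al. (2017) pose the challenge of making subsampling work when the normal approximation is poor, and Johndrow et al. (2020) give reasons for pessimism.

We show that, with a parameter-dependent PPS design, log-concavity is the only property of the model that is needed. Suppose that the mode, a rough posterior covariance and a starting draw are available. Suppose also that the proxies bound the score residuals, with a total that is correct up to a constant factor. Theorem 1 then gives an exact sampler using $O(d^2)$ score evaluations per effective draw, uniformly over models and data sets. We know of no earlier cost bound with this uniformity. Theorem 2 shows that $d^2$ is the minimax order for large $n$ among algorithms with these inputs, even if they also receive Taylor expansions of every order at the mode.

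Three further results describe the role of the design. A curvature condition, together with proxies for directional derivatives, lowers the cost to $O(d)$. In some log-concave models, knowing only the average and maximal sizes forces a sampler to read half of the data. Under a doubling condition, fixed selection probabilities suffice, at the price of logarithmic factors and a small error.

Our sampler is a variant of the local bouncy particle sampler (Bouchard-Côté et al., 2018), with randomized bounces in the manner of Michel et al. (2020). Sen et al. (2020) use unequal selection probabilities in a related process. The analysis uses the Poisson equation and Bochner's formula, as in Andrieu et al. (2021) and Lu and Wang (2022), and forward and backward martingales, as in Lyons and Zheng (1988). It also uses the recently proved Kannan–Lovász–Simonovits (KLS) inequality (Bizeul et al., 2026).

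Section 2 defines the sampler and states the upper and lower bounds. Section 3 studies the sizes, Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A.

## 2. MCMC with subsampled scores

### 2.1. The sampler

Let $\theta\in\mathbb R^d$. Write $f_0$ for the negative log-prior and $f_k=-\log p(y_k|\theta)$ for $k=1,\dots,n$. Sums over $k$ include $k=0$ unless stated otherwise. Throughout, each $f_k$ is finite and convex, and the posterior $\pi\propto\exp(-\sum_k f_k)$ is proper. It has mean $\bar\theta$, covariance $\Omega$ and a mode $\theta^*$. Expectations are under $\pi$ unless indicated, and $C,c>0$ denote absolute constants.

Let $\nabla f_k$ be a Borel choice of subgradient with $\sum_k\nabla f_k(\theta^*)=0$. Define the residual, the score residual and its radial part by

$$
\begin{aligned}
r_k(\theta)&=f_k(\theta)-f_k(\theta^*)-\nabla f_k(\theta^*)\cdot(\theta-\theta^*),\\
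G_k(\theta)&=\nabla f_k(\theta)-\nabla f_k(\theta^*),\\
D_k(\theta)&=G_k(\theta)\cdot(\theta-\theta^*).
\end{aligned}
$$

Convexity gives $0\le r_k\le D_k$. With $U=\sum_kr_k$ we have $\pi\propto e^{-U}$, and we write $\nabla U=\sum_kG_k$. One *evaluation* means computing one $G_k$ at one point.

A *design* consists of locally bounded Borel functions

$$b_k(\theta)\ge|G_k(\theta)|,\qquad w_k(\theta,v)\ge|v\cdot G_k(\theta)|$$

such that

$$B=E\sum_k\{2b_k(\theta)+w_k(\theta,v)\}<\infty,$$

where $v\sim N(0,I_d)$ is independent of $\theta$. Let $\phi$ be the standard normal density, $q(s)=1+\max(s,0)$ and $Z=\int q\phi$.

The process has state $(\theta,v)$ and moves according to $\dot\theta=v$. At rate one, $v$ is *refreshed* by an independent $N(0,I_d)$ draw. The data enter as follows.

1. A pair $(k,\zeta)$, with $\zeta\in\mathbb R$, is proposed with intensity $\{b_k(1+|\zeta|)+w_k\}\phi(\zeta)$. This step uses only the design.
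2. Evaluate $G_k(\theta)$. With $0/0=0$, set
$$g=G_k/b_k,\qquad s=g\cdot v+\sqrt{1-|g|^2}\,\zeta .$$
3. Accept with probability $b_kq(s)/\{b_k(1+|\zeta|)+w_k\}$. On acceptance, draw $s'$ from the density $q(-s')\phi(s')/Z$ and replace $v$ by $v+(s'-s)g$.

An accepted proposal is called a *data event*. One iteration of the Markov kernel $P_T$ draws $v\sim N(0,I_d)$ and $t$ uniform on $[0,T]$, runs the process for time $t$, and returns the position.

### 2.2. Theory

**Assumption 1.**

i. The $f_k$ are finite and convex, and $\pi$ is proper.

ii. The coordinates are chosen so that $I/2\preceq\Omega\preceq2I$.

iii. Borel functions $a_k$, called sizes, are available such that for some $A\ge1$ and all $\theta$,
$$a_k(\theta)\ge|G_k(\theta)|,\qquad \sum_ka_k(\theta)\le A\Big(d+\sum_k|G_k(\theta)|\Big).$$

*Remark.* Part (ii) can always be achieved by a linear change of variables. Part (iii) allows crude proxies. Suppose that a coarse numerical method returns $\tilde G_k$ with a certified error bound $e_k\le|G_k|+d/n$. Then $a_k=|\tilde G_k|+e_k$ satisfies (iii) with $A=4$.

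Let $H_k$ be the almost everywhere defined Hessian of $f_k$. Only the second part of the next theorem uses the curvature condition

$$G_kG_k^T\preceq\nu D_kH_k\quad\text{almost everywhere, for every }k.\tag{2.1}$$

Call a kernel $P$ *efficient* if it is $\pi$-reversible and $\|Ph\|\le\|h\|/2$ for every $h\in L^2(\pi)$ with mean zero. The inefficiency factor of every such $h$ is then at most $1+2\sum_{l\ge1}2^{-l}=3$.

**Theorem 1.** *There is an absolute constant $T_0$ for which the following hold.*

i. *Under Assumption 1, use the design*
$$b_k=(d+|\theta-\theta^*|)\,a_k,\qquad w_k=|v|\,a_k.$$
*Then $P_{T_0}$ is efficient. An iteration started from $\pi$ uses at most $CAd^2$ evaluations in expectation.*

ii. *Under Assumption 1(i)–(ii) and (2.1), use any design with $b_k\ge|G_k|+D_k$. Then $P_{T_0(1+\nu)}$ is efficient, and an iteration started from $\pi$ uses at most $C(1+\nu)B$ evaluations in expectation. The smallest such design has $B\le20d$.*

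In part (i), each proposal selects observation $k$ with probability $a_k(\theta)/\sum_ja_j(\theta)$. Started from a posterior draw, an average over $3R$ iterations estimates any $Eh$ with mean squared error at most $\operatorname{Var}(h)/R$, at expected cost $CAd^2R$. If the initial density is at most $W\pi$, both bounds are multiplied by at most $W$.

The theorem counts exact evaluations. It does not count the one-time work of finding the mode, the coordinates and a starting point. Nor does it count work on the proxies, which may be of order $n$ per step, as in Quiroz et al. (2015). Section 3.3 removes the proxies for a class of models.

### 2.3. The least possible cost

**Theorem 2.** *There are absolute constants $A_0,R_0,c>0$ such that, for all $d\ge1$, $R\ge R_0$ and $n\ge d^2R$, there are a function $h$ with values $\pm1$ and a family of posteriors with the following properties.*

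i. *All members satisfy Assumption 1 with $A=A_0$, with the same mode, coordinates and sizes. Every $f_k$ vanishes on a common neighbourhood of that mode.*

ii. *Suppose that an algorithm receives this information and one posterior draw, and may evaluate the $f_k$ and their subgradients adaptively. If it estimates $Eh$ with mean squared error at most $1/R$ on every member, then on some member it uses at least $cd^2R$ evaluations in expectation.*

The algorithm need not be a Markov chain, and it may be biased. The bound does not cover methods that receive other summaries of the full data free of charge.

## 3. Probability proportional-to-size sampling

### 3.1. The total size

Quiroz et al. (2015) note that PPS sampling works best when all terms have the same sign. For convex terms, subtracting the tangent planes at the mode achieves this. The next result shows that it also leaves a total that is bounded in terms of $d$. Write $|x|_\Omega=(x^T\Omega x)^{1/2}$.

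**Theorem 3.** *Under Assumption 1(i),*

i. $\sum_kEr_k\le\sum_kED_k=d$;

ii. $\sum_k|G_k(\theta)|_\Omega\le4d+2\nabla U(\theta)\cdot(\theta-\bar\theta)$ *for every $\theta$;*

iii. $\sum_kE|G_k|_\Omega\le4d$.

The order in (iii) is attained when $f_k=|\theta_k|$ for $k=1,\dots,d$. For a single term, the bound $E|\nabla U|_\Omega\le Cd$ is due to Eldan and Klartag (2008); see also Eskenazis et al. (2026). Subsampling needs the stronger statement (iii), since cancellation between observations does not reduce the event rate.

### 3.2. Why the sizes should depend on the parameter

Natural fixed weights are based on $E|G_k|$ or on $\sup_\theta|G_k|$. Neither is sufficient in general.

**Proposition 1.** *Let $d=\lceil\log^5n\rceil$ and $n\to\infty$. There is a family of posteriors satisfying Assumption 1(i)–(ii), with a standard normal prior and mode zero, in which*
$$E|G_k|\le C\sqrt{\log n}/n,\qquad \sup_\theta|G_k(\theta)|=n^2\qquad(k\ge1),$$
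*and which has the following property. Suppose that an algorithm receives $\theta_0\sim\pi$, reads at most $n/2$ observations, and on every member returns a point $\theta_1$ whose law is within total variation distance $\epsilon$ of $\pi$. Then, on some member,*
$$\Pr\big(|\theta_0\cdot\theta_1|\le0.9|\theta_0||\theta_1|\big)\le C\epsilon+o(1).$$

Such an algorithm can hardly change the direction of its starting point. With parameter-dependent sizes and bounded $A$, Theorem 1 gives an effective draw on the same family in $O(\log^{10}n)$ evaluations.

### 3.3. Fixed PPS weights

Fixed weights do work if the residuals satisfy the doubling condition

$$r_k(\theta^*-2\delta)\le K\,r_k(\theta^*+\delta)\quad\text{for all }k\text{ and }\delta,\tag{3.1}$$

where $K\ge1$. Jambulapati et al. (2023) use similar weights, given by averages under a log-concave measure, to sparsify sums of norms.

**Corollary 1.** *Suppose that Assumption 1(i)–(ii) and (3.1) hold. Let numbers $\hat\mu_k\ge Er_k$ with $\sum_k\hat\mu_k\le Ad$ be given, where $A\ge1$, and let $0<\epsilon<1/2$.*

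*Starting from $\pi$, $R$ iterations of an efficient kernel can be simulated within total variation distance $\epsilon$ by selecting observations with fixed probabilities proportional to $\hat\mu_k$. The expected number of evaluations per iteration is at most*
$$C_KAd^2\log^{c_K}(2AdR/\epsilon).$$
*If (2.1) also holds, this can be replaced by*
$$C_KA(1+\nu)\,d\,\log^{c_K}\{2A(1+\nu)dR/\epsilon\}.$$
*The constants depend only on $K$.*

Here the proposals arrive at a constant rate, and their indices can be drawn from an alias table. After the set-up, no step has a cost that grows with $n$.

## 4. Applications

### 4.1. Likelihoods that require numerical integration

By Prékopa's theorem, integrating a jointly log-concave function over latent variables preserves log-concavity. Assumption 1(i) therefore covers the regression coefficients of a multivariate probit model with fixed correlation matrix. It also covers the discrete-time Weibull model of Quiroz et al. (2015) with fixed shape parameters and random-effect variance. In both cases we take a Gaussian prior. Coarse quadrature supplies the sizes whenever it has an error bound as in the remark after Assumption 1.

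### 4.2. Irregular posteriors

Theorem 1(i) applies to quantile regression, multiclass hinge losses and Laplace priors. It also applies to logistic regression with a Gaussian prior and separable or highly imbalanced data. The constant does not depend on leverage, on model misspecification, or on the distance of the posterior from a normal distribution.

### 4.3. Power losses

Let $f_k=|y_k-X_k\theta|^p$, where $y_k$ may be a vector and $p>1$, and take a Gaussian prior. Put $\delta=\theta-\theta^*$ and

$$\kappa_k=(|y_k-X_k\theta^*|+|X_k\delta|)^{p-2}.$$

The standard estimates for the gradient of $|\cdot|^p$ show that $r_k$ and $D_k$ are comparable to $\kappa_k|X_k\delta|^2$. They also give $G_k=X_k^Tu_k$ with $|u_k|\le C_p\kappa_k|X_k\delta|$. All constants depend only on $p$, so (3.1) holds for every data set.

For $p\le2$ we have $H_k\succeq p(p-1)\kappa_kX_k^TX_k$, so (2.1) holds as well. Corollary 1 then gives a cost that is nearly linear in $d$.

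## 5. Conclusions and Future Research

Given the mode, a rough covariance, a starting draw and sizes accurate up to a constant factor, the worst-case cost of an effective draw from a log-concave posterior is of order $d^2$ exact evaluations for large $n$. Parameter-dependent PPS sampling attains this cost without perturbing the posterior.

The family in Theorem 2 would be identified by one full pass over the data at a typical posterior point. We do not know whether control variates built from such a pass give a nearly linear cost for every log-concave model. Models that are not log-concave, including those with unknown variance components, also remain open.

## Appendix A. Proofs

We use three known facts about log-concave distributions.

* **(F1)** A log-concave density decays exponentially. A symmetric log-concave real variable $Y$ satisfies $EY^2\le2(E|Y|)^2$ (see Lovász and Vempala, 2007).
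* **(F2)** If a symmetric convex set $S$ has probability at least $3/4$, then the complement of $tS$ has probability at most $3^{-t/2}$ for $t\ge1$ (Borell, 1974). In particular, the $L^j$ norm of a seminorm is at most $Cj$ times its mean.
* **(F3)** The KLS inequality states that $\operatorname{Var}(u)\le C\|\Omega\|_{\rm op}E|\nabla u|^2$ for smooth $u$ (Bizeul et al., 2026, Theorem 1.1).

We also use the integration by parts formula

$$E[\nabla U\cdot V]=E[\operatorname{div}V]\tag{A.1}$$

for locally Lipschitz fields $V$ such that $V$ and $\nabla V$ grow at most polynomially. It is justified because $e^{-U}$ is locally Lipschitz, decays exponentially and is unimodal on every line, so that $|\nabla e^{-U}|$ has finite moments of all orders.

### A.1. The total size

*Proof of Theorem 3.* Part (i) follows from $r_k\le D_k$ and (A.1) with $V=\theta-\theta^*$.

Fix $k$ and $\theta$, and write $G=G_k(\theta)$ and $\mu_k=Er_k$. By convexity,

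$$\Delta(z)=r_k(z)-r_k(\theta)-G\cdot(z-\theta)\ge0.$$

Let $z,z'$ be independent draws from $\pi$. Then

$$Y=G\cdot(z-z')=r_k(z)-r_k(z')-\Delta(z)+\Delta(z')\le r_k(z)+\Delta(z').$$

The right side is nonnegative, so it also bounds $Y_+$. The variable $Y$ is symmetric and log-concave with $EY^2=2|G|_\Omega^2$. By (F1), $EY_+=E|Y|/2\ge|G|_\Omega/2$. Hence

$$\tfrac12|G_k(\theta)|_\Omega\le2\mu_k-r_k(\theta)+G_k(\theta)\cdot(\theta-\bar\theta).\tag{A.2}$$

Summing over $k$ and using (i) gives (ii). Summing, taking expectations and applying (A.1) gives $\frac12\sum_kE|G_k|_\Omega\le EU+d\le2d$, which is (iii). □

### A.2. The upper bound

**Lemma 1.** *Put $\omega(\theta)=d+|\theta-\theta^*|$. Under Assumption 1(i)–(ii),*
$$|\theta-\bar\theta|\le3\omega(\theta),\qquad E\omega\le6d,\qquad \sum_k|G_k|\le6d+3\nabla U\cdot(\theta-\bar\theta).$$

*Proof.* Write $\theta^*-\bar\theta=\ell e$ with $|e|=1$ and $\ell\ge0$. Let $y=e\cdot(\theta-\bar\theta)$ and $\sigma^2=Ey^2\le2$. Since $\nabla U\cdot(\theta-\theta^*)\ge0$, (A.1) gives

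$$
\begin{aligned}
0&\le E[(\sigma+y)^2\,\nabla U\cdot(\theta-\theta^*)]\\
&=E[d(\sigma+y)^2+2(\sigma+y)(y-\ell)]=2\sigma\{(d+1)\sigma-\ell\}.
\end{aligned}
$$

Thus $\ell\le3d$. Together with $E|\theta-\bar\theta|\le\sqrt{2d}$, this gives the first two claims. The third follows from Theorem 3(ii) and $|x|\le\frac32|x|_\Omega$. □

**Lemma 2.** *For any design, the process started from $\tilde\pi=\pi\otimes N(0,I_d)$ does not explode and is stationary. The reversed path $(\theta_{T-t},-v_{T-t})_{0\le t\le T}$, taken right-continuous, has the same law as the original path. Under this reversal, a data event marked $(k,s,s')$ becomes one marked $(k,-s',-s)$.*

*Proof.* Write $x=(\theta,v)$ and $\iota x=(\theta,-v)$. Call a kernel $J$ *balanced* if $\tilde\pi(dx)J(x,dx')$ is invariant under $(x,x')\mapsto(\iota x',\iota x)$. The refreshment kernel is balanced.

For a data event, fix $\theta$ and $k$, and let $e=(g,\sqrt{1-|g|^2})$, a unit vector in $\mathbb R^{d+1}$. Decompose $(v,\zeta)=se+y$ with $y\perp e$, and let $y^\circ$ be the first $d$ coordinates of $y$. Then $v=sg+y^\circ$ and $v'=s'g+y^\circ$. The intensity of $(s,s',y)$ is

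$$Z^{-1}b_k\,q(s)\phi(s)\,q(-s')\phi(s')$$

times the standard Gaussian law of $y$. This is invariant under $(s,s',y)\mapsto(-s',-s,-y)$, which sends $(v,v')$ to $(-v',-v)$. So the total jump-rate kernel $J$ is balanced, with the stated action on marks.

Let $\lambda(x)$ be the total event rate. Since $q(s)-q(-s)=s$,

$$\lambda(\theta,v)-\lambda(\theta,-v)=v\cdot\nabla U(\theta).$$

Let $Q_t$ move $x$ to $(\theta+tv,v)$ with weight $\exp\{-\int_0^t\lambda(\theta+uv,v)du\}$. For any choice of subgradient,

$$\int_0^tv\cdot\nabla U(\theta+uv)\,du=U(\theta+tv)-U(\theta).$$

Free motion preserves Lebesgue measure, so $Q_t$ is balanced.

The law of a path with $j$ events and gaps $t_0,\dots,t_j$ is $\tilde\pi Q_{t_0}J\cdots JQ_{t_j}$, integrated over the event times. Applying balance to each factor shows that the path law on $[0,T]$, restricted to non-explosion, is invariant under reversal. Therefore, for every $t$ and Borel set $S$,

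$$\Pr(x_t\in S,\ \text{no explosion by }t)\le\Pr(\iota x_0\in S)=\tilde\pi(S).$$

The expected number of events before both time $T$ and explosion is then at most $T\int\lambda\,d\tilde\pi\le T(1+B)$. Explosion has probability zero, and both claims follow. □

For $u\in C_c^\infty(\mathbb R^d)$ put

$$X=\nabla u,\qquad h_u=\nabla U\cdot X-\operatorname{div}X,\qquad F(X)=\sum_kE\frac{(G_k\cdot X)^2}{b_k}.$$

Write $\|\nabla X\|$ for the Frobenius norm and $H=\sum_kH_k$.

**Lemma 3.** *Under Assumption 1(i)–(ii),*
$$E\|\nabla X\|^2+E[X^THX]\le Eh_u^2,\qquad E|X|^2\le CEh_u^2.$$
*The functions $h_u$ are dense among the mean-zero functions in $L^2(\pi)$.*

*Proof.* For smooth $U$, the first relation is Bochner's identity and holds with equality. In general, apply it to mollifications of $U$. On the support of $u$, these converge uniformly, and their gradients converge boundedly almost everywhere. Their Hessians dominate the mollifications of $H$, which converge in $L^1_{\rm loc}$. The inequality follows in the limit.

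By (A.1), $Eh_u=0$ and $E|X|^2=\operatorname{Cov}(h_u,u)$. The second inequality now follows from Cauchy–Schwarz and (F3).

Suppose that $f\in L^2(\pi)$ is orthogonal to every $h_u$. Then $p=fe^{-U}$ solves $\Delta p=-\operatorname{div}(p\nabla U)$ in distributions, and $p\nabla U\in L^2_{\rm loc}$. Elliptic regularity gives $p\in H^1_{\rm loc}$, and hence $f\in H^1_{\rm loc}$. It follows that $E[\nabla f\cdot\nabla u]=0$ for all compactly supported $u\in H^1$.

Taking $u=\chi^2f$ for a smooth cutoff $\chi$ yields $E[\chi^2|\nabla f|^2]\le4E[f^2|\nabla\chi|^2]$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $f$ is constant. □

**Lemma 4.** *Suppose that Assumption 1(i)–(ii) holds and that $F(\nabla u)\le\Phi Eh_u^2$ for all $u\in C_c^\infty$. Then $P_T$ is efficient for every $T\ge C(1+\Phi)$. An iteration started from $\pi$ uses at most $TB$ evaluations in expectation.*

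*Proof.* The stationary proposal rate is at most $B$, which gives the cost. By Lemma 2, $(\theta_0,\theta_t)$ is exchangeable, so $P_T$ is reversible. To prove the contraction, fix $u$, run the stationary process on $[0,T]$, and put $Y_t=v_t\cdot X(\theta_t)$.

*Data events.* Under the density $q\phi/Z$, the variable $s$ has mean $m=1/(2Z)$ and $1/q(s)$ has mean $2m$. Define

$$\alpha(s)=1/q(s)-s-m,\qquad\beta(s')=s'+m.$$

Then $\alpha$ has mean zero under $q\phi/Z$, and $\beta$ has mean zero under the law of $s'$. Both have finite variance. Summing over data events, set

$$
\begin{gathered}
M_1=\sum\frac{g\cdot X}{q(s)}-\int_0^T\nabla U\cdot X\,dt,\\
M_2=\sum(g\cdot X)\beta(s'),\qquad M_3=\sum(g\cdot X)\alpha(s).
\end{gathered}
$$

Events occur with intensity $b_kq(s)\phi(\zeta)$, so $M_1$ is a compensated jump sum. Since $s'$ is drawn independently of the past, $M_2$ is the terminal value of a martingale. In the reversed process the freshly drawn variable is $-s$, so $M_3$ is the terminal value of a martingale for that process.

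At stationarity, given $\theta$, events of type $k$ have mean rate $Zb_k$. Moreover $\sum_kE[b_k(g\cdot X)^2]=F(X)$. The martingale isometry therefore gives

$$EM_i^2\le CTF(X),\qquad i=1,2,3.$$

A data event changes $Y$ by $(s'-s)\,g\cdot X$, and $\alpha(s)+\beta(s')=1/q(s)+s'-s$. Hence

$$\int_0^T\nabla U\cdot X\,dt+\sum_{\rm data}\Delta Y=M_2+M_3-M_1.\tag{A.3}$$

*Refreshments.* Let $v$ and $v'$ be the velocities before and after a refreshment. Then

$$\sum_{\rm ref}\Delta Y=\sum_{\rm ref}v'\cdot X-\sum_{\rm ref}v\cdot X.$$

The two sums are terminal values of a forward and a backward martingale. Each has second moment $TE|X|^2$.

Next put $W(\theta,v)=v^T(\nabla X)v-\operatorname{div}X$. Given $\theta$, it has Gaussian mean zero and variance $2\|\nabla X\|^2$. Write

$$\int_0^TW\,dt=\sum_{\rm ref}W(\theta,v)-\Big(\sum_{\rm ref}W(\theta,v)-\int_0^TW\,dt\Big).$$

The first term comes from a backward martingale, and the second is a compensated jump sum. Each has second moment $2TE\|\nabla X\|^2$.

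*Combining the terms.* Between events, $\dot Y=v^T(\nabla X)v$. So (A.3) becomes

$$\int_0^Th_u(\theta_t)\,dt=M_2+M_3-M_1+Y_0-Y_T+\sum_{\rm ref}\Delta Y+\int_0^TW\,dt.$$

Since $EY_t^2=E|X|^2$, Lemma 3 gives, for $T\ge1$,

$$E\Big(\frac1T\int_0^Th_u(\theta_t)\,dt\Big)^2\le\frac{C(1+\Phi)}TEh_u^2.$$

By density and stationarity, this extends to every mean-zero $h\in L^2(\pi)$. Finally, $P_Th(\theta_0)$ is the conditional expectation of the time average given $\theta_0$. Jensen's inequality gives $\|P_Th\|^2\le C(1+\Phi)\|h\|^2/T$. □

*Proof of Theorem 1.* For part (i), we bound $F$ by a divergence argument of the kind that Kolesnikov and Milman (2022) use for boundary integrals. Since $b_k\ge\omega|G_k|$, Lemma 1 and (A.1) give

$$
\begin{aligned}
F(X)&\le E\Big[\frac{|X|^2}{\omega}\sum_k|G_k|\Big]\\
&\le6E|X|^2+3E\operatorname{div}\Big(\frac{(\theta-\bar\theta)|X|^2}{\omega}\Big).
\end{aligned}
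$$

We have $\omega\ge d$, $|\nabla\omega|\le1$ and $|\theta-\bar\theta|\le3\omega$. The divergence is therefore at most $4|X|^2+6|X|\,\|\nabla X\|$. By Lemma 3, $F(X)\le CEh_u^2$, so Lemma 4 applies with an absolute $\Phi$.

Since $E|v|\le\sqrt d\le\omega$, Assumption 1(iii), Lemma 1 and (A.1) give

$$
\begin{aligned}
B&\le3E\Big[\omega\sum_ka_k\Big]\le3A\,E\big[\omega\{7d+3\nabla U\cdot(\theta-\bar\theta)\}\big]\\
&=3A\,E\big[10d\,\omega+3(\theta-\bar\theta)\cdot\nabla\omega\big]\le CAd^2.
\end{aligned}
$$

This proves (i).

For part (ii), (2.1) and $b_k\ge D_k$ give $F(X)\le\nu E[X^THX]\le\nu Eh_u^2$. Lemma 4 applies with $\Phi=\nu$. The smallest design has $b_k=|G_k|+D_k$ and $w_k=|v\cdot G_k|$. By Theorem 3, its value of $B$ is at most $3\sum_kE|G_k|+2d\le20d$. □

*Proof of Corollary 1.* Constants in this proof may depend on $K$. Write $\tilde r(\delta)=r_k(\theta^*+\delta)$ and $\mu_k=Er_k$. If $\mu_k=0$, then $r_k\equiv0$ and the term can be dropped.

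The function $\tilde r$ increases along rays. So (3.1) gives $\tilde r(-\delta)\le K\tilde r(\delta)$ and $\tilde r(4\delta)\le K^2\tilde r(\delta)$. Iterating,

$$\tilde r(t\delta)\le K^2t^{\log_2K}\tilde r(\delta)\qquad(t\ge1).$$

By Markov's inequality, the symmetric convex set $\{\delta:\max(\tilde r(\delta),\tilde r(-\delta))\le4K\mu_k\}$ contains $\theta-\theta^*$ with probability at least $3/4$. Fact (F2) then gives $\|r_k\|_{L^j}\le j^c\mu_k$ for $j\ge2$.

Put $\delta=\theta-\theta^*$ and $\bar\delta=\bar\theta-\theta^*$. Convexity and Jensen's inequality give $D_k\le\tilde r(2\delta)\le K^2r_k$ and

$$G_k\cdot(\theta-\bar\theta)\le\tilde r(2\delta-\bar\delta)\le\tfrac12\tilde r(4\delta)+\tfrac12\tilde r(-2\bar\delta)\le K^2(r_k+\mu_k).$$

By (A.2), $|G_k|+D_k\le C(r_k+\mu_k)$.

In the general case set $b_k^\circ=\omega|G_k|$ and $m=d$. Under (2.1), set $b_k^\circ=|G_k|+D_k$ and $m=1$. Let $V_k=b_k^\circ+|v\cdot G_k|$. By Cauchy–Schwarz, Lemma 1 and (F2), after increasing $c$,

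$$\|V_k\|_{L^j}\le j^cm\mu_k.$$

Put $\lambda_k=ej^cm\hat\mu_k$ and consider the design

$$b_k=\max(\lambda_k,b_k^\circ),\qquad w_k=\max(\lambda_k,|v\cdot G_k|).$$

The bounds on $F$ in the proof of Theorem 1 hold for this design. So $P_T$ is efficient with $T=T_0$ or $T=T_0(1+\nu)$, respectively.

The simulation uses $b_k=w_k=\lambda_k$ instead, and discards a proposal if it finds $V_k>\lambda_k$. The two processes can be coupled to agree until the exact process proposes an index with $V_k>\lambda_k$. By stationarity, this happens within $R$ iterations with probability at most

$$3RT\sum_kE[V_k;\,V_k>\lambda_k]\le3RTe^{-j}\sum_k\lambda_k.$$

This is at most $\epsilon$ when $j$ is a sufficiently large multiple of the logarithm in the statement. The simulation makes at most $3T\sum_k\lambda_k$ proposals per iteration in expectation, which gives both cost bounds. □

### A.3. The lower bounds

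*Proof of Theorem 2.* In this proof $\theta_1$ is the first coordinate of $\theta$. For $\sigma\in\{-1,1\}$ define

$$\psi_\sigma(\theta)=\big(\|\theta\|_\infty+\sigma\theta_1/2-1/20\big)_+.$$

The data are signs $\sigma_1,\dots,\sigma_n$. Take $f_0=0$ and $f_k=(d/n)\psi_{\sigma_k}$. These functions are convex and vanish when $\|\theta\|_\infty\le1/30$, so zero is a common mode.

With $\bar\sigma$ the average sign, we have $U=U_0+\tau J$, where

$$U_0=\tfrac d2(\psi_++\psi_-),\qquad J=\psi_+-\psi_-,\qquad\tau=d\bar\sigma/2.$$

Write $\pi_\tau$ for the posterior and $E_\tau$ for its expectation. The function $J$ is odd in $\theta_1$ and satisfies $J\theta_1\ge0$ and $|J|\le|\theta_1|$. It equals $\theta_1$ on $S=\{\|\theta\|_\infty\ge1/10\}$.

*The reference posterior.* Let $\rho\propto e^{-d\|\theta\|_\infty}$. This is the law of $\Gamma$ times an independent uniform point of $[-1,1]^d$, where $\Gamma$ is gamma distributed with shape $d+1$ and rate $d$. Hence

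$$\rho(|\theta_1|\ge1/10)\ge0.45,\qquad E_\rho e^{|\theta_i|/2}\le4\quad\text{for all }i.$$

We have $U_0\ge d(\|\theta\|_\infty-1/20)$, with equality on $S$. It follows that $\pi_0\le3\rho$ everywhere and $\pi_0\ge\rho$ on $S$. In particular,

$$E_0|J|\ge0.045,\qquad E_0e^{|J|/2}\le12.\tag{A.4}$$

The law $\pi_0$ is invariant under sign changes of the coordinates. Its covariance $\Omega_0$ is therefore diagonal, and $\Omega_0\preceq CI$.

*The family.* For $|\tau|\le1/4$, (A.4) gives

$$\chi^2(\pi_\tau\|\pi_0)\le E_0\cosh(2\tau J)-1\le C\tau^2.$$

Consider a linear function with unit variance under $\pi_0$. By Cauchy–Schwarz and (F2), its first two moments change by at most $C|\tau|$ under $\pi_\tau$. So there is an absolute $\tau_1\in(0,1/4]$ such that $\Omega_0/2\preceq\Omega\preceq2\Omega_0$ whenever $|\tau|\le\tau_1$.

The family consists of all data sets with $|\tau|\le\tau_1$, in the coordinates $\Omega_0^{-1/2}\theta$. The constant sizes $a_k=Cd/n$ are valid there. This proves (i).

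*The testing argument.* Let $h=\operatorname{sign}(\theta_1)$. By symmetry and (A.4),

$$E_\tau h=-\frac{E_0\sinh(\tau|J|)}{E_0\cosh(\tau J)}$$

has sign opposite to that of $\tau$, and absolute value at least $c|\tau|$.

Put $\tau_0=C_1/\sqrt R$. Consider two hypotheses under which the signs are independent with mean $2\tau_0/d$ and $-2\tau_0/d$, respectively. Suppose that the algorithm uses at most $N$ evaluations in expectation on every member. We turn it into a test by giving it a draw from $\pi_0$, stopping it after $100N$ evaluations, and using the sign of its output.

There are four sources of error.

* The realized $\tau$ is more than $\tau_0/2$ from its mean with probability at most $d^2/(n\tau_0^2)\le C_1^{-2}$. The remaining three bounds apply outside this event.
* The estimate has the wrong sign with probability at most $4/(cC_1)^2$.
* The algorithm exceeds $100N$ evaluations with probability at most $0.01$.
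* Replacing the posterior draw by a draw from $\pi_0$ changes any probability by at most $C\tau_0$.

Choose $C_1$ large, and then $R_0$ large, so that each bound is at most $0.01$ and $3\tau_0/2\le\tau_1$. The laws of the test's transcript under the two hypotheses are then at total variation distance at least $0.92$.

An evaluation reveals at most one new sign, which contributes at most $C\tau_0^2/d^2$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give $N\tau_0^2/d^2\ge c$. Thus $N\ge cd^2R$. □

*Proof of Proposition 1.* Let $\gamma=N(0,I_d)$ be the prior. Put $\eta=1/20$ and choose $z$ with $\Pr(|N(0,1)|>z)=\eta/n$, so that $z^2\sim2\log n$. For unit vectors $x_1,\dots,x_n$ set

$$f_k(\theta)=n^2(|x_k\cdot\theta|-z)_+.$$

Let $Q$ be the intersection of the slabs $\{|x_k\cdot\theta|\le z\}$.

*Properties of the family.* The union bound gives $\gamma(Q)\ge1-\eta$. Hence $d\pi/d\gamma\le2\exp(-\sum_{k\ge1}f_k)$, and $d\pi/d\gamma\ge1$ on $Q$. The posterior is symmetric, and Cauchy–Schwarz gives

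$$(1-\sqrt{3\eta})I\preceq\Omega\preceq2I.$$

Integrating in the direction $x_k$ gives $E|G_k|\le4\phi(z)\le C\sqrt{\log n}/n$ and $\pi(Q^c)\le C/n$.

Let $S=\{\theta:\big||\theta|-\sqrt d\big|\le d^{1/4}\}$. Gaussian concentration gives $\gamma(S^c)=o(1/n)$. Let $p(r)$ be the probability that a slab with uniformly random direction excludes a given point of norm $r$. Splitting a Gaussian vector into its length and direction shows that $p(r)$ lies, up to $o(1/n)$, between the two probabilities

$$\Pr\big(|N(0,1)|>z(\sqrt d\pm d^{1/4})/r\big).$$

Since $z^2d^{-1/4}\to0$, we have $p(|\theta|)=(1+o(1))\eta/n$ uniformly on $S$. Also $p(r)=o(1/n)$ for $r\le0.99\sqrt d$.

*The unread observations.* Draw the $x_k$ independently and uniformly. Let $\mathbb P$ be the law of the experiment with $\theta_0\sim\pi$. Let $\mathbb P_0$ be its law when $\theta_0\sim\gamma$ independently of the $x_k$. Then $d\mathbb P/d\mathbb P_0\le2$, and this ratio is at least one when $\theta_0\in Q$. We allow each reading to reveal $x_k$ completely.

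Let $\mathcal E$ be the event that $\theta_0,\theta_1\in S$, that $|\theta_0\cdot\theta_1|\le0.9|\theta_0||\theta_1|$, and that $\theta_0$ lies in every slab that was read. Under $\mathbb P_0$, given the transcript, the unread directions are independent and uniform. There are at least $n/2$ of them.

A slab that excludes both $\theta_0$ and $\theta_1$ must exclude one of $(\theta_0\pm\theta_1)/2$. On $\mathcal E$, these points have norm at most $0.99\sqrt d$ for large $n$. So each unread slab excludes $\theta_0$ with probability $(1+o(1))\eta/n$, and excludes $\theta_1$ but not $\theta_0$ with probability $(1+o(1))\eta/n$. It follows that

$$\mathbb P(\theta_1\notin Q)\ge\mathbb P_0(\theta_0\in Q,\ \theta_1\notin Q)\ge c\,\mathbb P_0(\mathcal E)\ge\tfrac c2\,\mathbb P(\mathcal E).$$

The left side is at most $\epsilon+o(1)$. Under $\mathbb P$, the conditions in $\mathcal E$ other than the angle condition fail with probability at most $\epsilon+o(1)$. The angle condition therefore has probability at most $C\epsilon+o(1)$ on average over the family, and hence for some member. □
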